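# Storage Oversizing for Grid-Connected Photovoltaic Systems with a Rarely Revised Wear Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much additional battery capacity makes up for a wear price that is rarely revised. The setting is the grid-connected photovoltaic (PV) system of Ru, Kleissl, and Martinez, operated day after day. Discharging reduces the usable capacity, and the energy and power limits shrink with it. Each day's schedule minimizes the electricity bill plus a wear price times the capacity lost. Lifetime-optimal operation may need a new wear price every day; we allow only $m$ successive prices. Suppose that optimal operation of a battery of size $C$ loses capacity $\Delta$, and that the grid limit never forces a discharge. We prove that, up to one day's capacity loss, a battery of size $C+\Delta/U(m-1)$ run with $m$ wear prices saves at least as much and never has less usable capacity, for every tariff, load, and PV output. Here $U(s)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $s$. The resulting factors $1,\ 1/e,\ 1/(e^2-e),\dots$ are the best possible for every $m$. When forced discharges are allowed, an additional capacity $\Delta/m$ suffices, which is exact for $m=1$ and within a factor of two for all $m$.

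## I. Introduction

A battery in a grid-connected PV system is usually scheduled one day at a time, and aging enters the daily objective through a price on the capacity lost. In [1], this price is the purchase cost per unit of capacity, and the size beyond which the optimal cost stops decreasing is studied. In that model, lost capacity also tightens the later limits on stored energy and on power. The effect is negligible over the few days simulated in [1]. Over the life of the battery, it makes early wear more harmful than late wear, which no single wear price can express.

The choice of the wear price has received much attention. In [2], it is tuned by a parameter sweep, and in [3] it is derived from the opportunity cost of a finite lifetime throughput. The simulations in [4], [5] show that a tuned price can earn considerably more than one based on the purchase cost. In [6], the optimal price is shown to vary in time, with a term that depends on the state of health. Dynamic programming methods for valuing the state of health are given in [7], [8]. In [9], regret and competitive bounds are proved for learning the price online, in a model where the days are coupled only by a total wear budget. In the convex case of that model, one price is exactly optimal by duality. To our knowledge, no worst-case analysis of a constant or rarely revised price is available when aging feeds back into the operating limits.

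We pose this as a sizing question: *how much larger must the battery be if its wear price may be changed only $m-1$ times?* As in [1], the data are deterministic and known. The answer therefore measures the cost of the restriction itself, apart from any forecast error.

Our contributions are as follows: i) when the grid limit never forces a discharge, we determine the exact worst-case oversizing for every $m$ (Propositions 4 and 5); ii) with forced discharges, we determine it for $m=1$ and within a factor of two for every $m$ (Proposition 6); and iii) we give a bisection algorithm for the prices and the revision dates.

Several ideas come from other fields. Giving a restricted policy more resources than its benchmark goes back to [10]. The remaining fraction of capacity resembles the probability of not having stopped in a stopping problem, and our case $m=1$ is a relative of the single-threshold prophet inequality [11]. Rules with several thresholds for identically distributed variables are studied in [12]. Finally, our constants are the values of Diamond's inspection game [13]. Proposition 2 is that game in geometric form, and we prove it only for completeness. What is new is the reduction of the sizing question to this game in both directions.

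Section II states the model and the problem, and Section III proves the bounds. Section IV gives the algorithm, Section V evaluates the bounds, and Section VI concludes.

## II. Problem Formulation

### A. PV Generation, Load, and Electric Grid

There are $N$ periods, typically days. Each has length $T=n\,\delta t$ and consists of $n\ge2$ steps. In step $k$ of period $i$, electricity is bought and sold at a price $p_{i,k}\ge0$. The power bought may not exceed $D$, so the energy available to the battery on the AC side is
$$g_{i,k}=\big(D+\eta_{\rm pv}P_{\rm pv}(i,k)-P_{\rm load}(i,k)\big)\,\delta t .$$
With the battery converter efficiency $\eta_B\in(0,1]$, put
$$h_{i,k}=\eta_B\max(g_{i,k},0),\qquad d_{i,k}=\max(-g_{i,k},0)/\eta_B .$$
These are the largest permitted charge and the smallest required discharge.

### B. Battery

Let $T_c$ be the minimum charging time, and suppose $\tau=T_c/\delta t\ge1$. A *schedule* $u=(a_k,b_k)_{k=1}^n$ lists the energy charged and discharged in each step. The stored energy is $E_k=\sum_{l\le k}(a_l-b_l)$. For a usable capacity $c>0$, the feasible schedules of period $i$ form the polytope $\mathcal P_i(c)$ given by
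$$0\le a_k\le\min(h_{i,k},c/\tau),\quad d_{i,k}\le b_k\le c/\tau,\quad 0\le E_k\le c,\quad E_n=0 .$$
The capacity loss and the saving of a schedule are
$$\ell(u)=Z\sum_k b_k,\qquad r_i(u)=\sum_k p_{i,k}\Big(\eta_Bb_k-\frac{a_k}{\eta_B}\Big)-K\ell(u),$$
where $Z>0$ is the aging coefficient and $K>0$ is the unit cost of lost capacity. We assume that
$$\zeta:=ZT/T_c<1 .$$
Every feasible schedule satisfies $\ell(u)\le\zeta c$. For the parameters of [1] and daily periods, $\zeta=6\times10^{-4}$.

Each period is thus the discretized problem of [1], with two conventions. The battery is empty between periods; see [9] for the practice of fixing the end-of-day charge. The capacity is updated once per period, as in [5], [7]. Simultaneous charging and discharging need not be excluded, since netting them raises the saving and lowers the loss.

### C. Lifetime Operation

A *plan* for size $C$ is a sequence $u_i\in\mathcal P_i(c_i)$, where
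$$c_1=C,\qquad c_{i+1}=c_i-\ell(u_i).$$
Its *value* is $V=\sum_ir_i(u_i)$, and its *loss* is $\Delta=C-c_{N+1}$. In the notation of [1], its cost is $J_{\max}-V$. An optimal plan maximizes $V$.

A plan is an *$m$-price plan* if there are real numbers $\kappa_1,\dots,\kappa_N$, changing value at most $m-1$ times, such that
$$u_i\ \text{ maximizes }\ r_i(u)-\kappa_i\ell(u)\ \text{ over }\ \mathcal P_i(c_i).\tag{1}$$
Ties may be broken freely. In other words, period $i$ is optimized on its own with the wear price $K+\kappa_i$. We call $\kappa_i$ the *surcharge*. It guides the schedule but is not paid, so the value is still computed with $K$.

### D. Oversizing

Except in Proposition 6, we use the following assumption.

**Assumption 1.** $d_{i,k}=0$ for all $i,k$. That is, the grid limit may restrict charging, but it never forces a discharge.

This is the case in which the set $S_1$ of [1] is empty.

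**Problem 1 (Storage Oversizing).** Given $m\ge1$, find the smallest $\gamma$ with the following property. For all parameters and data satisfying Assumption 1, if an optimal plan for size $C$ has loss $\Delta$, then every size $C'$ with
$$(1-\zeta)\,C'\ge C+\gamma\Delta$$
admits an $m$-price plan of at least the same value.

The factor $1-\zeta$ allows for the loss of one period, since prices can change only between periods.

To state the answer, define $U(s)=0$ for $s<0$ and
$$U(s)=1+\int_{s-1}^sU(y)\,dy\qquad(s\ge0).\tag{2}$$
This is the renewal function of the uniform distribution on $[0,1]$. It is continuous and strictly increasing on $[0,\infty)$, and it has the classical expressions
$$U(s)=\sum_{j=0}^{\lfloor s\rfloor}\frac{(j-s)^j}{j!}\,e^{s-j}=2s+\frac23+o(1)\qquad(s\to\infty).$$
We will show that the solution of Problem 1 is
$$\boxed{\ \gamma_m=\frac1{U(m-1)}\ }\qquad\text{so that}\qquad\gamma_1=1,\quad\gamma_2=\frac1e,\quad\gamma_3=\frac1{e^2-e}.$$

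## III. Bounds on the Additional Capacity

We begin with a single period. Let $S_i(c,\kappa)$ be the maximum in (1) for capacity $c$ and surcharge $\kappa$. Let $L_i(c,\kappa)$ be the least loss among the maximizers. Let $\Lambda=\{0=\lambda_0<\lambda_1<\dots<\lambda_q\}$ consist of $0$ and the positive numbers of the form
$$\frac{\eta_Bp_{i,l}-p_{i,k}/\eta_B}{Z}-K .\tag{3}$$

**Proposition 1.** Under Assumption 1, the following hold for $c>0$.

i) $L_i(c,\cdot)$ is nonincreasing, is constant on each $[\lambda_{\alpha-1},\lambda_\alpha)$, and vanishes on $[\lambda_q,\infty)$. A least-loss maximizer for $\lambda_{\alpha-1}$ is also a maximizer for $\lambda_\alpha$. If $u$ is a maximizer for $\kappa\ge0$, then
$$L_i(c,\lambda)\ge\ell(u)\ \text{ for }\lambda<\kappa,\qquad L_i(c,\lambda)\le\ell(u)\ \text{ for }\lambda\ge\kappa.\tag{4}$$

ii) Every $u\in\mathcal P_i(c)$ satisfies
$$r_i(u)\le\int_0^\infty\min\big(\ell(u),L_i(c,\lambda)\big)\,d\lambda,$$
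with equality if $u$ is a maximizer for some $\kappa\ge0$.

iii) For $c'\ge c$ and $\kappa\ge0$,
$$0\le L_i(c',\kappa)-L_i(c,\kappa)\le\zeta\,(c'-c).$$

*Proof.* Given a feasible schedule, cut the period at every $k$ with $E_k\in\{0,c\}$. Call the resulting groups of steps *blocks*. Call a variable $a_k$ or $b_k$ *free* if it lies strictly between its bounds. Two free variables in the same block can be moved jointly, in either direction, while keeping the net charge of that block fixed. Hence no block of a vertex has two free variables.

Now consider an interior point of an edge. The edge direction fixes all nonfree variables and the net charge of every block. Some block must therefore have two free variables, and their joint move is the edge direction. This move changes the loss only if it involves one $a_k$ and one $b_l$. In that case, the change in saving divided by the change in loss is (3).

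i) The function $S_i(c,\cdot)$ is convex and piecewise affine, with right derivative $-L_i(c,\cdot)$. At a kink $\kappa$, the optimal face contains an edge along which the loss changes, so $\kappa$ has the form (3). For large $\kappa$, the only maximizer is $u=0$. This gives the stated properties of $L_i$, and also
$$S_i(c,\kappa)=\int_\kappa^\infty L_i(c,\lambda)\,d\lambda .$$
For a least-loss maximizer $u$ at $\lambda_{\alpha-1}$, the affine function $r_i(u)-\kappa\ell(u)$ agrees with $S_i(c,\kappa)$ on all of $[\lambda_{\alpha-1},\lambda_\alpha]$. Finally, (4) holds because $-\ell(u)$ is a subgradient of $S_i(c,\cdot)$ at $\kappa$.

ii) For every $\kappa\ge0$,
$$r_i(u)\le\kappa\ell(u)+\int_\kappa^\infty L_i(c,\lambda)\,d\lambda,$$
with equality if $u$ is a maximizer for $\kappa$. The right side is always at least the integral in ii). It equals that integral when $\kappa=\inf\{\lambda\ge0:L_i(c,\lambda)\le\ell(u)\}$. Both assertions follow.

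iii) By i), we may assume $\kappa\notin\Lambda$. Then all maximizers have the same loss, and $L_i(c,\kappa)$ is minus a difference quotient of $S_i(c,\cdot)$ whose endpoints do not depend on $c$. Since $S_i$ is concave in $c$, the function $L_i(\cdot,\kappa)$ is continuous on $(0,\infty)$.

Take an optimal vertex and one of its blocks. The stored energy changes over the block by $\chi c$, where $\chi\in\{-1,0,1\}$. Since the block has at most one free variable, one of two cases applies.

- Every $b_k$ in the block is $0$ or $c/\tau$. The total discharge is then $Bc$, where $\tau B$ is an integer. It also equals the total charge minus $\chi c$, so $B\ge-\chi$.
- Every $a_k$ in the block is $0$, $h_{i,k}$, or $c/\tau$. The total charge is then $A+B'c$, where $A$ is a sum of some of the $h_{i,k}$ and $\tau B'$ is a nonnegative integer. The total discharge is $A+Bc$ with $B=B'-\chi\ge-\chi$.

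The numbers $\chi$ sum to zero over the blocks, because the period starts and ends empty. Summing therefore gives $L_i(c,\kappa)=Z(A+Bc)$ with $A,B\ge0$, where $(A,B)$ belongs to a finite set independent of $c$. Moreover $ZB\le\zeta$, because $L_i(c,\kappa)\le\zeta c$. The graph of the continuous function $L_i(\cdot,\kappa)$ thus lies in finitely many lines with slopes in $[0,\zeta]$, which proves iii). ∎

Part iii) says that a larger battery never discharges less in total at the same wear price. Its proof uses two features of the model of [1]: discharge power is proportional to capacity, and exports are not limited.

Next we need to approximate a monotone function by a staircase. For a nonincreasing $f:[0,1]\to[0,\infty)$ and points $0=x_0\le x_1\le\dots\le x_{m-1}\le1$, define
$$R(f;x)=\int_0^1f(y)\,dy-\sum_{j=1}^{m-1}(x_j-x_{j-1})f(x_j).$$
This quantity is nonnegative and additive in $f$.

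**Proposition 2** (the inspection game of [13]).

i) Let $\xi$ be uniform on $[0,1]$, and put $x_j=\gamma_mU(j-1+\xi)$ for $1\le j\le m-1$. If $f\le1$, then $\mathbb E\,R(f;x)\le\gamma_m$.

ii) There is a nonincreasing $f^*:[0,1]\to(0,1]$ such that $R(f^*;x)\ge\gamma_m$ for every choice of the points.

The proof is in the Appendix.

Now fix any plan for size $C$, called the *reference*. Denote its capacities by $c_i^*$, its period losses by $\ell_i^*$, its value by $V^*$, and its loss by $\Delta$. Fix also a size $C'\ge C$. A sequence of nonnegative surcharges generates a plan for size $C'$ if we choose a least-loss maximizer in each period, so that
$$c_1=C',\qquad c_{i+1}=c_i-L_i(c_i,\kappa_i).\tag{5}$$
We call the sequence *safe* if $c_i\ge c_i^*$ for $1\le i\le N+1$. We say that it *touches at $t$* if $c_t\le c_t^*+\zeta C'$.

**Proposition 3.** Under Assumption 1, suppose a safe sequence and an unsafe sequence differ only in period $\sigma$. Then the safe sequence touches at some $t>\sigma$.

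*Proof.* The two capacity trajectories agree up to index $\sigma$, and they differ by at most $\zeta C'$ at index $\sigma+1$. After that, both follow the same maps (5), which are nonexpansive by Proposition 1.iii. The unsafe trajectory is below $c_t^*$ at some $t$, necessarily with $t>\sigma$. The safe one touches there. ∎

We can now prove the upper bound.

**Proposition 4.** Under Assumption 1, suppose
$$(1-\zeta)\,C'\ge C+\gamma_m\Delta .$$
Then there is an $m$-price plan for size $C'$ with value at least $V^*$ and with $c_i\ge c_i^*$ for $1\le i\le N+1$. Its surcharges are nonnegative and nonincreasing.

*Proof.* Define
$$H(\lambda)=\sum_i\min\big(\ell_i^*,L_i(c_i^*,\lambda)\big).$$
This function is nonincreasing and at most $\Delta$. For a plan generated by (5), with period losses $\ell_i$ and value $V$, define likewise
$$G(\lambda)=\sum_i\min\big(\ell_i,L_i(c_i,\lambda)\big).$$
Proposition 1.ii gives
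$$V-V^*\ge\int_0^\infty\big(G(\lambda)-H(\lambda)\big)\,d\lambda .\tag{6}$$
Suppose the plan is safe and each of its schedules is a maximizer for a surcharge in $[0,\mu_0]$. For $\lambda\ge\mu_0$, the $i$th term of $G$ equals $L_i(c_i,\lambda)$ by (4). This is at least $L_i(c_i^*,\lambda)$ by Proposition 1.iii. Hence
$$G(\lambda)\ge H(\lambda)\qquad(\lambda\ge\mu_0).\tag{7}$$
If the zero sequence is safe, then (6) and (7) with $\mu_0=0$ finish the proof. Assume from now on that it is unsafe.

*Step 1: the first price.* The constant sequence $\lambda_q$ leaves the battery idle, so it is safe. Lower its entries one at a time to $\lambda_{q-1}$, then one at a time to $\lambda_{q-2}$, and so on down to zero. Somewhere in this chain, a safe sequence $\pi_0$ is followed by an unsafe one. By Proposition 3, $\pi_0$ touches at some $t_0$.

The entries of $\pi_0$ lie in $\{\lambda_{\alpha-1},\lambda_\alpha\}$ for some $\alpha\ge1$. By Proposition 1.i, all its schedules are maximizers for the single surcharge $\mu_0:=\lambda_\alpha$.

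*Step 2: the revision dates.* Let $\mu_0\ge\mu_1\ge\dots\ge\mu_{m-1}\ge\mu_m=0$, with the intermediate values to be chosen in Step 4. For $j=1,\dots,m-1$, suppose that $\pi_{j-1}$ is safe and touches at $t_{j-1}$. For $t_{j-1}\le\sigma\le N+1$, let $\pi^\sigma$ be obtained from $\pi_{j-1}$ by replacing all entries $i\ge\sigma$ with $\mu_j$.

- If $\pi^{t_{j-1}}$ is safe, put $\sigma_j=t_j=t_{j-1}$.
- Otherwise, since $\pi^{N+1}=\pi_{j-1}$ is safe, there is a $\sigma_j>t_{j-1}$ such that $\pi^{\sigma_j}$ is safe and $\pi^{\sigma_j-1}$ is not. By Proposition 3, $\pi^{\sigma_j}$ touches at some $t_j\ge\sigma_j$.

In both cases, $\pi_j:=\pi^{\sigma_j}$ is safe and touches at $t_j$. We have
$$t_0\le\sigma_1\le t_1\le\dots\le\sigma_{m-1}\le t_{m-1}.$$

Consider the plan generated by $\pi_{m-1}$, and put $\sigma_0=1$ and $\sigma_m=N+1$. It is an $m$-price plan, with surcharge $\mu_j$ in the periods $\sigma_j\le i<\sigma_{j+1}$. It touches at every $t_j$, because later replacements do not affect the periods before $t_j$. Its surcharge is at least $\mu_j$ before period $t_j$, and at most $\mu_j$ from period $t_j$ on.

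*Step 3: comparison with the reference.* Let $0\le\lambda<\mu_j$. By (4), the terms of $G(\lambda)$ with $i<t_j$ equal $\ell_i$. Since the plan touches at $t_j$, their sum is
$$C'-c_{t_j}\ \ge\ (1-\zeta)C'-c^*_{t_j}\ \ge\ \gamma_m\Delta+\sum_{i<t_j}\ell_i^* .$$
For $i\ge t_j$, both $\ell_i$ and $L_i(c_i,\lambda)$ are at least $L_i(c_i,\mu_j)$, which is at least $L_i(c_i^*,\mu_j)$. Therefore
$$G(\lambda)\ge\gamma_m\Delta+H(\mu_j)\qquad(0\le\lambda<\mu_j).$$
We use this bound on each interval $[\mu_{j+1},\mu_j)$. Together with (6) and (7), it gives
$$V-V^*\ \ge\ \gamma_m\Delta\,\mu_0+\sum_{j=0}^{m-1}(\mu_j-\mu_{j+1})H(\mu_j)-\int_0^{\mu_0}H(\lambda)\,d\lambda .$$

*Step 4: the remaining prices.* If $\Delta=0$, then $H=0$ and any choice works. Otherwise put $f(y)=H(\mu_0y)/\Delta$. This function takes values in $[0,1]$ and does not depend on $\mu_1,\dots,\mu_{m-1}$. With the points of Proposition 2.i, choose
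$$\mu_j=\mu_0\,x_{m-j}=\mu_0\,\frac{U(m-1-j+\xi)}{U(m-1)},\qquad1\le j\le m-1.\tag{8}$$
Dropping the nonnegative term with $j=0$ from the last bound of Step 3, we get
$$V-V^*\ge\mu_0\Delta\,\big(\gamma_m-R(f;x)\big).\tag{9}$$
The right side has nonnegative expectation, so it is nonnegative for some $\xi$. ∎

**Remark 1.** The reference need not be optimal. For example, it may be the best plan that keeps the usable capacity, in Wh, above a contractual curve. The $m$-price plan then stays above the same curve.

**Remark 2.** Proposition 4 also gives a guarantee without oversizing. Suppose an optimal plan for size $C$ has value $V^*$ and loss $\beta C$, and put
$$\rho=\frac{1-\zeta}{1+\gamma_m\beta}.$$
Multiplying all its schedules by $\rho$ gives a plan for size $\rho C$, with value $\rho V^*$ and loss $\rho\beta C$. Take this plan as the reference and $C'=C$. Then some $m$-price plan for the original size has value at least $\rho V^*$.

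The next result shows that $\gamma_m$ cannot be reduced, however the surcharges, revision dates, and ties are chosen.

**Proposition 5.** Fix $m$, $n$, $\tau$, $\eta_B$, and $K$. Let $0<\Delta<C$ and $0\le w<\gamma_m\Delta$. For every sufficiently small $Z$, there are data satisfying Assumption 1 such that

i) every optimal plan for size $C$ has loss at most $\Delta$, and

ii) every $m$-price plan for any size at most $C+w$ has a strictly smaller value than those plans.

*Proof.* By scaling, take $C=1$, so that all sizes considered are less than $2$. Put $z=Z/\tau$. Any nonnegative array $h_{i,k}$ can be realized by a suitable $D$ and load.

*Elementary periods.* For $v,\bar c>0$, a period of *type $(v,\bar c)$* has $h_{i,1}=\bar c/\tau$ and $p_{i,2}=Z(v+K)/\eta_B$. All its other $h_{i,k}$ and $p_{i,k}$ are zero. At capacity $c$, the feasible losses form the interval $[0,z\min(c,\bar c)]$. Every schedule satisfies $r_i\le v\ell$, and equality is attained at each feasible loss by discharging only in step 2. A maximizer in (1) therefore has zero loss if $\kappa>v$, and the largest feasible loss if $\kappa<v$.

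*The data.* Choose $\Delta_1<\Delta$ with $w<\gamma_m\Delta_1$. Choose an integer $M\ge\max(m,1/\Delta_1)$ so large that
$$\Delta_1+\frac2M\le\Delta,\qquad\Big(1+\frac1M\Big)\Big(w+\frac3M\Big)+\frac2M<\gamma_m\Delta_1.\tag{10}$$
Let $Z$ be small enough that $z\le M^{-2}$ and $\zeta<1$. Choose $N_0$ with $2(1-z)^{N_0}<1-\Delta$.

Put $v(y)=f^*(y)+(1-y)/M$, with $f^*$ from Proposition 2.ii. This function is positive and strictly decreasing. It satisfies $v(0)\le1+1/M\le2$, and $R(v;x)\ge\gamma_m$ for all points $x$. For $s=1,\dots,M$, put
$$v_s=v\Big(\frac{s-1}M\Big),\qquad\phi_s=1-\frac{s\Delta_1}M .$$
The data consist of $M$ stages. Stage $s$ has $N_0$ *ordinary* periods of type $(v_s,2)$, followed by one *spike* of type $(4M/z,\phi_s)$. At capacity $c$, this spike can save $4M\min(c,\phi_s)$ and no more. All spikes together therefore save at most $P_0=4M\sum_s\phi_s$.

*A good plan for size 1.* In stage $s$, use the ordinary periods to bring the capacity down to exactly $\phi_s$, and then use the spike fully. This is possible by the choice of $N_0$ and because $z\le\Delta_1/M$. The ordinary loss in each stage is at least $\Delta_1/M-z$. The value $V_0$ of this plan satisfies $V_0\ge P_0$ and
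$$V_0\ \ge\ P_0+\sum_sv_s\Big(\frac{\Delta_1}M-z\Big)\ \ge\ P_0+\Delta_1\int_0^1v(y)\,dy-\frac2M .\tag{11}$$

*Plans that are at least as good.* Consider a plan for a size at most $1+w$, with value at least $V_0$. Its ordinary periods save at most $4$, since its loss is at most $2$ and $v\le2$. Its spikes must then save at least $P_0-4$. Hence, for every $s$,
$$\text{its capacity at spike }s\ \ge\ \phi_s-\frac1M\ \ge\ 1-\Delta .\tag{12}$$
For size $1$, its loss is thus at most $\Delta_1+1/M+z\le\Delta$. This proves i).

To prove ii), suppose that such a plan is an $m$-price plan. Divide the periods into $m$ consecutive runs of constant surcharge, numbered $0,\dots,m-1$, splitting runs if necessary. Let run $j$ begin in stage $s_j$, and put $x_j=(s_j-1)/M$. Then $x_0=0$.

Run $j$ has no ordinary loss after stage $s_j+1$. If it did, its surcharge would be at most $v_{s_j+2}<v_{s_j+1}$, and the run would contain all of stage $s_j+1$. Every ordinary period of that stage would then be used fully. The capacity would fall below $1-\Delta$, contrary to (12).

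Let $Y_j$ be the total ordinary loss in runs $0,\dots,j$, and put $Y_{-1}=0$. All of this loss occurs before the spike of stage $\min(s_j+1,M)$. By (12),
$$Y_j\le w+\Delta_1x_j+\frac3M .$$
The ordinary periods save at most $\sum_{j=0}^{m-1}v(x_j)(Y_j-Y_{j-1})$. This expression is nondecreasing in each $Y_j$, so it is at most
$$v(0)\Big(w+\frac3M\Big)+\Delta_1\sum_{j=1}^{m-1}(x_j-x_{j-1})v(x_j).$$
Since $R(v;x)\ge\gamma_m$, the value of the plan is at most
$$P_0+v(0)\Big(w+\frac3M\Big)+\Delta_1\int_0^1v(y)\,dy-\gamma_m\Delta_1 .$$
By (10) and (11), this is less than $V_0$, a contradiction. ∎

If $\gamma<\gamma_m$, choose $w\ge0$ with $\gamma\Delta<w<\gamma_m\Delta$. For small $Z$, we have $(1-\zeta)(C+w)\ge C+\gamma\Delta$, so Proposition 5 shows that $\gamma$ fails. Together with Proposition 4, this proves that $\gamma_m$ solves Problem 1.

We now drop Assumption 1, so that the battery may also have to shave peaks.

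**Proposition 6.** For arbitrary $d_{i,k}\ge0$, let a plan for size $C$ have value $V^*$, loss $\Delta$, and capacities $c_i^*$. If $C'\ge C+\Delta/m$, then there is an $m$-price plan for size $C'$ with value at least $V^*$ and with $c_i\ge c_i^*$ for $1\le i\le N+1$.

*Proof.* For any sequence of schedules, let $Y_i$ be the total loss in periods $1,\dots,i$. Let $Y_i^*$ be the same quantity for the given plan. For $j=1,\dots,m$, let $i_j$ be the largest $i\in\{0,\dots,N\}$ with $Y_i^*\le j\Delta/m$. Then $i_m=N$. Impose the budgets
$$Y_{i_j}\le j\Delta/m,\qquad j=1,\dots,m.\tag{13}$$
Given $i$, take the least $j$ with $i\le i_j$. Then $Y_i^*\ge(j-1)\Delta/m$, so (13) implies $Y_i\le Y_i^*+\Delta/m$. Hence $C'-Y_i\ge c^*_{i+1}$.

For $c$ in the box $\mathcal B=\prod_{i=1}^N[c_i^*,C']$, consider the linear program that maximizes $\sum_ir_i(u_i)$ subject to $u_i\in\mathcal P_i(c_i)$ and (13). The given schedules are feasible, so its value is at least $V^*$. Let $\Gamma(c)$ be the set of vectors $(C'-Y_{i-1})_{i=1}^N$ produced by its optimal solutions. This is a nonempty convex subset of $\mathcal B$.

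The graph of $\Gamma$ is closed, because the schedules are bounded and the value of a bounded linear program is continuous over its feasible right-hand sides. By Kakutani's theorem [14], a correspondence from a compact convex set to itself with nonempty convex values and closed graph has a fixed point. At a fixed point $c\in\Gamma(c)$, the corresponding optimal solution is a plan for size $C'$.

Let $\nu_j\ge0$ be optimal multipliers for (13) in this linear program. Its Lagrangian separates by periods, so (1) holds with $\kappa_i=\sum_{j:\,i_j\ge i}\nu_j$. Since $i_m=N$, this sequence changes at most $m-1$ times. ∎

**Remark 3.** The examples of Proposition 5 are also admissible here. Without Assumption 1, the best constant therefore lies between $\gamma_m$ and $1/m$. These agree for $m=1$. Their ratio is at most two for every $m$, since Wald's identity gives $U(s)\le2(s+1)$.

## IV. Algorithm for Calculating the Wear Prices

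The proof of Proposition 4 only requires finding a safe sequence next to an unsafe one. Given a chain with one safe end and one unsafe end, bisection finds such a pair, whether or not safety is monotone along the chain.

**Algorithm 1: Wear Prices and Revision Dates**

*Input:* data satisfying Assumption 1, the reference capacities $c_i^*$, the number $m$, and a size $C'$ as in Proposition 4.

*Output:* an $m$-price plan.

1. If the zero sequence is safe, return its plan.
2. Bisect along the chain of Step 1 to obtain $\pi_0$, $\mu_0$, and $t_0$.
3. Choose $\xi\in[0,1]$, and set $\mu_1,\dots,\mu_{m-1}$ by (8).
4. For $j=1,\dots,m-1$, test the revision date $t_{j-1}$. If it is unsafe, bisect between $t_{j-1}$ and $N+1$. Obtain $\pi_j$ and $t_j$ as in Step 2.
5. Return the plan generated by $\pi_{m-1}$.

Each safety test is one forward pass through the $N$ single-period problems. The first chain has $Nq+1$ members, and $q\le Nn^2$. Once $\xi$ is chosen, the algorithm therefore uses $O(m\log(N+1)+\log n)$ passes.

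By (9), any $\xi$ with $R(f;x)\le\gamma_m$ gives $V\ge V^*$, and this condition can be checked before line 4. Alternatively, a uniformly random $\xi$ gives $\mathbb EV\ge V^*$ without computing $f$. In both cases, the capacity never falls below that of the reference. For $m=2$, the rule (8) simply multiplies the surcharge once by $e^{\xi-1}$.

## V. Numerical Values

Table I evaluates the bounds for the parameters of [1], namely $Z=3\times10^{-4}$ and $T_c=12$ h, with $T=24$ h. We suppose that optimal operation loses 20% of the initial capacity. The entries are computed from Proposition 4 and Remark 2, and the percentages are rounded conservatively.

**Table I. Guarantees under Assumption 1 when $\Delta=0.2\,C$**

| Number of prices $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\gamma_m$ | 1 | 0.3679 | 0.2141 | 0.1500 | 0.1154 | 0.0536 |
| Oversizing that matches the optimal saving | 20.1% | 7.5% | 4.4% | 3.1% | 2.4% | 1.2% |
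| Share of the optimal saving without oversizing | 83.2% | 93.0% | 95.8% | 97.0% | 97.6% | 98.8% |

The first revision removes about 63% of the worst-case oversizing, and three revisions remove about 85%. The data that attain these bounds contain large price spikes, so a regular time-of-use tariff may need much less. We do not claim that the last row is sharp.

## VI. Conclusions

When aging reduces the energy and power limits of a battery, revisions of the wear price can be exchanged for installed capacity at an exact worst-case rate. With $m$ prices and no forced discharges, the additional capacity needed is the fraction $1/U(m-1)$ of the capacity lost under optimal operation, up to the loss of one period.

For $m\ge2$, it remains open whether forced discharges increase this constant, because the proof of Proposition 1.iii does not cover them. It would also be useful to find the exact constants for periodic tariffs, for nonlinear aging, and for storage that carries energy between periods.

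## Appendix

**Proof of Proposition 2**

Put $k=m-1$ and $\gamma=1/U(k)$. If $k=0$, then i) is immediate, and ii) holds with $f^*\equiv1$. Assume $k\ge1$.

i) For $y\in[0,1)$, the set $\{f>y\}$ is an initial interval of $[0,1]$, possibly empty. Let $t_y$ be its length. Let $\hat t_y$ be the largest $x_j$ that it contains, or $0$ if there is none. Integrating over levels gives
$$R(f;x)=\int_0^1(t_y-\hat t_y)\,dy .$$
If $t_y<\gamma$, the integrand is less than $\gamma$. Otherwise $t_y=\gamma U(s)$ for some $s\in[0,k]$. Then, almost surely, $\hat t_y=\gamma U(s')$, where $s'$ is the element of $\xi+\mathbb Z$ in $(s-1,s]$. This includes the case $s'<0$, in which $\hat t_y=0$. Since $s'$ is uniform on that interval, (2) gives
$$\mathbb E(t_y-\hat t_y)=\gamma\Big(U(s)-\int_{s-1}^sU(s')\,ds'\Big)=\gamma .$$
Thus $\mathbb E\,R(f;x)\le\gamma$, with equality if $f=1$ on $[0,\gamma]$.

ii) Put $W(s)=U(k-s)$. Define $f^*=1$ on $[0,\gamma]$, and
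$$f^*\big(\gamma U(s)\big)=\gamma W(s),\qquad0\le s\le k .$$
We show that the points in i) minimize $R(f^*;\cdot)$ for every $\xi$. The minimum then equals its average over $\xi$, which is $\gamma$ by the equality case above.

The sum in the definition of $R$ is the area of the union of the rectangles $[0,x_j]\times[0,f^*(x_j)]$, $1\le j\le k$. Moving a point $x_j<\gamma$ to $\gamma$ cannot reduce this area. We may therefore write $x_j=\gamma U(s_j)$ with $0\le s_1\le\dots\le s_k\le k$. Define
$$\Phi(s)=\int_0^sU'(y)W(y+1)\,dy,$$
$$F(s,s')=\big(U(s')-U(s)\big)W(s')-\Phi(s')+\Phi(s).$$
The area divided by $\gamma^2$ is
$$\big[U(s_1)W(s_1)-\Phi(s_1)\big]+\sum_{j=2}^kF(s_{j-1},s_j)+\Phi(s_k).\tag{14}$$

The functions $U$, $W$, and $\Phi$ are continuous and piecewise continuously differentiable on $[0,k]$. Except at finitely many points, (2) gives
$$U'(s)=U(s)-U(s-1),\qquad-W'(s)=U'(k-s)=W(s)-W(s+1).$$
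We treat the three kinds of terms in (14) in turn.

- The bracket has derivative $-U(s_1-1)U'(k-s_1)$. It is therefore nonincreasing, and constant on $[0,1]$.
- The function $\Phi$ is nondecreasing, and constant on $[k-1,k]$.
- The partial derivatives of $F$ are
$$\partial_sF=U'(s)\big(W(s+1)-W(s')\big),\qquad\partial_{s'}F=U'(k-s')\big(U(s)-U(s'-1)\big).$$
Hence $F$ does not decrease when either endpoint is moved so as to bring $s'-s$ closer to $1$. Since $k\ge1$, unit spacing can always be reached within $[0,k]$. Both derivatives vanish on the line $s'=s+1$, so $F$ is constant there. Thus every pair with unit spacing maximizes $F$.

The choice $s_j=j-1+\xi$ therefore maximizes all terms of (14) simultaneously, for every $\xi\in[0,1]$. ∎
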